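\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,parskip}
\usepackage[ruled,noend,linesnumbered]{algorithm2e}
\usepackage[numbers]{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\APC}{\mathtt{APC}}
\newcommand{\FOC}{\mathtt{FOC}}
\newcommand{\Bern}{\mathrm{Bern}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\fst}{f^\star}
\newcommand{\ALG}{\mathrm{Alg}}
\newcommand{\Floor}{\mathrm{BB}_{\mathrm{Floor}}}
\newcommand{\Calib}{\mathrm{BB}_{\mathrm{Cal}}}
\newcommand{\Ts}{\mathrm{Tsallis}}
\newcommand{\Nested}{\mathrm{Nested}}
\newcommand{\Mono}{\mathrm{Mono}}
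\newcommand{\Tilt}{\mathrm{Tilt}}
\newcommand{\xhdr}[1]{\vspace{1mm}\noindent\textbf{#1}}

\title{\Large Can Bandit Algorithms Stay Feedback Monotonic\\ under Adversarial Losses?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a bandit problem with probabilistic feedback, a pull of arm $i$ reveals its loss only with an unknown probability $f_i$. Dai, Flanigan, Haghtalab, Jagadeesan and Podimata asked how the expected numbers of pulls and observations of an arm respond to $f_i$. With $H=\sum_i1/f_i$, they obtained monotone responses together with $\widetilde O(\sqrt{TH})$ regret only for stochastic losses. We obtain both for adversarial losses, without any knowledge of the rates. For every oblivious loss sequence, raising $f_i$ strictly lowers our algorithm's expected pulls of arm $i$ and strictly raises its expected observations of that arm. The regret is $O(\sqrt{TH\ln H})$. We prove that this dependence on $H$, including the logarithm, is optimal for algorithms whose pulls decrease in the feedback rate. For long horizons we also determine the optimal regret of the alternatives. It is $\Theta(\sqrt{TH})$ when no monotonicity is required, and $\Theta(\sqrt{KT/\fst})$ when the pulls of the $K$ arms must be approximately balanced, or increasing, for rates above $\fst$.
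\end{abstract}

\section{Introduction}

A recommender system learns from the reactions of its users, and some content draws reactions more readily than other content of equal value. Dai et al.~\cite{dai} showed that these differences can change what a learning algorithm recommends, even when it optimizes exactly what users want. They model content as the arms of a bandit, where arm $i$ reveals its loss with probability $f_i$. They then track the \emph{arm pull count} $\APC_i$ and the \emph{feedback observation count} $\FOC_i$ as $f_i$ varies.

\begin{example}[Soliciting reactions]
Suppose that a creator can raise $f_i$ by asking viewers to respond, while the content itself stays the same. If $\APC_i$ is decreasing in $f_i$, this earns no additional exposure. A platform would want that guarantee to hold when tastes change over time, and to hold without slowing its learning much.
\end{example}

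The statistical difficulty of the problem is measured by $H=\sum_i1/f_i$. For stochastic losses, Dai et al.\ achieve decreasing $\APC$, increasing $\FOC$ and regret $O(\sqrt{TH\ln T})$ by repeating each pull until feedback arrives. Their argument uses the fact that a sample has the same distribution whenever it is taken. For adversarial losses this fails, since a change in one rate alters the times at which all arms are sampled. Their adversarial algorithm with regret in terms of $H$, 3-Phase EXP3, is not monotone in their simulations. We therefore ask: \emph{Is feedback monotonicity compatible with near-optimal regret under adversarial losses, and what does it cost?}

\subsection{Our contributions}

We show that the two are compatible, and we give upper and lower bounds for each direction of monotonicity (Table~\ref{tab:summary}).

\begin{enumerate}
\item Our main result (Theorem~\ref{thm:main}) is an algorithm for adversarial losses and unknown rates with regret $O(\sqrt{TH\ln H})$. It is strictly negative monotonic in $\APC$ and strictly positive monotonic in $\FOC$. This holds for every arm and on all of $[0,1]^K$, with no additive error.
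\item The factor $\sqrt{\ln H}$ is necessary. Negative monotonicity in $\APC$ forces it even for Bernoulli losses and known rates (Corollary~\ref{cor:neg}). Without monotonicity we attain the minimax rate $\sqrt{TH}$ once $T\ge H\ln^2T$ (Theorem~\ref{thm:cal}). This removes the factor $\sqrt{\ln K}$ from the adversarial bound stated in \cite{dai}.
\item For approximately balanced or positive $\APC$ on rates at least $\fst$, we remove the logarithmic factor from the leading term of the earlier bounds and prove a matching lower bound (Theorems~\ref{thm:floor-regret}, \ref{thm:floor-mono} and \ref{thm:pos}). The lower bound shows that negative monotonicity is the only one of the three behaviors of $\APC$ that allows regret $\widetilde O(\sqrt{TH})$.
\end{enumerate}

The main idea is to run learners at many resolutions, arranged so that the distribution of each learner's state does not depend on the rates. The rates decide only how often each learner gets to act. Monotonicity then becomes a comparison between mixture weights.

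\begin{table}[t]
\centering\small
\begin{tabular}{llllll}
\toprule
Algorithm & Losses & Input & $\APC$ & $\FOC$ & Regret, up to constants\\
\midrule
$\mathrm{BB_{Pull}}$(UCB) \cite{dai} & stochastic & none & weakly $-$ & weakly $+$ & $\sqrt{TH\ln T}$\\
$\Mono$ (Thm.~\ref{thm:main}) & adversarial & none & $-$ & $+$ & $\sqrt{TH\ln H}$\\
\midrule
3-Phase EXP3 \cite{dai} & adversarial & none & & & $\sqrt{TH\ln K}$ (as stated)\\
$\Calib(\Ts)$ (Thm.~\ref{thm:cal}) & adversarial & none & & & $\sqrt{TH}+H\ln T$\\
\midrule
$\mathrm{BB_{Divide}}$ \cite{dai} & adversarial & $\fst$ & $\approx$ & $+$ & $\sqrt{KT\ln (T)/\fst}$\\
$\mathrm{BB_{DA}}$ \cite{dai} & stochastic & $f,\fst$ & $+$ up to $1/T$ & $+$ & $\sqrt{KT\ln (T)/\fst}$\\
$\Floor$ (Sec.~\ref{sec:floor}) & adversarial & $\fst$ & $\approx$, or $+$ & $+$ & $\sqrt{KT/\fst}+K\ln (T)/\fst$\\
\bottomrule
\end{tabular}
\caption{The input column lists what is known about the rates; $\fst$ is a lower bound on all of them. Signs give the direction of monotonicity, and $\approx$ means balance up to $1/T$. The bounds for $\mathrm{BB_{Divide}}$ and $\mathrm{BB_{DA}}$ use a minimax optimal base algorithm. Lower bounds appear in Section~\ref{sec:lower}.}
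\label{tab:summary}
\end{table}

\subsection{Related work}

\xhdr{Bandits with probabilistic feedback.}
The closest work is Dai et al.~\cite{dai}, from which we take the model, the two measures and the notions of monotonicity and balance.\footnote{We compare with the bound stated for 3-Phase EXP3, but we do not use it. As printed, that algorithm multiplies all loss estimates of arm $i$ by the same geometric variable $P_i^E$, so it learns the rescaled losses $f_iP_i^E\ell_{i,t}$. With rates $(1/2,1)$ and constant losses $(0.4,0.6)$, the event $P_1^E\ge4$ has probability $1/8$ and reverses the order of the arms.} Guinet et al.~\cite{guinet} prove an $\widetilde O(\sqrt{TH})$ bound for UCB with stochastic losses. Esposito et al.~\cite{esposito} study adversarial losses with stochastic feedback graphs. In our setting their bounds scale with $K/\min_if_i$, or with $H$ if the entire realized graph is observed. Neither of these two papers studies feedback monotonicity.

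\xhdr{Monotone allocation rules.}
Truthful bandit mechanisms require monotonicity in an arm's \emph{bid} \cite{babaioff}. A recent preprint achieves this for adversarial rewards with $O(\sqrt T)$ regret for a fixed number of arms \cite{monoftrl}. A bid is a known input that rescales rewards. A feedback rate is unknown and leaves the losses unchanged, so the two requirements are different.

\xhdr{Techniques.}
Our nested levels are an adversarial analogue of active arm elimination \cite{aae}, and their coupled estimates resemble multilevel Monte Carlo \cite{giles}. We use a shifted entropy regularizer \cite{buchbinder} and the Tsallis regularizer with arm-dependent weights \cite{audibert,zimmert}. Our filter rests on the discrete-time form of Burke's output theorem for queues \cite{burke,hsu}. Learners that favor one action, and the regret this costs, are studied in \cite{evendar,lattimore}. Our lower bounds use the usual hard instances \cite{auer} and change of measure \cite{garivier}.

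\section{Model \& Preliminaries}\label{sec:model}

There are $K$ arms and a known horizon $T$. We assume $T\ge4$ and $2\le K\le T$; for $K>T$ all our regret bounds are trivial. An oblivious adversary fixes losses $\ell_{i,t}\in[0,1]$ and rates $f\in[0,1]^K$. In round $t$ the learner pulls an arm $i_t$ and sees the indicator $X_{i_t,t}$, where the variables $X_{i,t}\sim\Bern(f_i)$ are independent. It sees $\ell_{i_t,t}$ only if $X_{i_t,t}=1$. Our upper bounds and monotonicity guarantees extend to stochastic losses in $[0,1]$ by averaging over loss sequences.

Throughout,
\[
H=\sum_{i\in[K]}1/f_i,\qquad N=\lceil80\ln T\rceil .
\]
We write $(g,f_{-i})$ for $f$ with its $i$th entry replaced by $g$, and $\partial_i$ for $\partial/\partial f_i$. All constants in $O(\cdot)$ are universal.

\subsection{Regret, pulls and observations}

\begin{definition}[\cite{dai}]
The regret of an algorithm is $R(T)=\E\sum_t\ell_{i_t,t}-\min_j\E\sum_t\ell_{j,t}$. Its arm pull count and feedback observation count are
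\[
\APC_i(f)=\E\sum_t\ind[i_t=i],\qquad \FOC_i(f)=\E\sum_t\ind[i_t=i]X_{i,t}.
\]
\end{definition}

Since $X_{i,t}$ is independent of $i_t$, we have $\FOC_i=f_i\APC_i$ \cite[Lemma 2.1]{dai}.

\subsection{Monotonicity and balance}

\begin{definition}[\cite{dai}]
An algorithm is \emph{positive} (\emph{negative}) \emph{monotonic} in $\APC$ if $\APC_i$ is nondecreasing (nonincreasing) in $f_i$, for all losses, all arms $i$ and all $f_{-i}$. It is \emph{balanced} if $\APC_i$ does not depend on $f_i$. The same terms apply to $\FOC$.
\end{definition}

Dai et al.\ show that sublinear regret rules out balanced or negative $\FOC$. The choice thus lies in $\APC$. When the rates are unknown, the following fact constrains that choice.

\begin{lemma}\label{lem:poly}
For fixed losses and an algorithm that is not given $f$, $\APC_i$ is a polynomial in $f$ of degree at most $T$.
\end{lemma}

\begin{proposition}\label{prop:balance}
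Fix $i$ and $f_{-i}$, and consider an algorithm that is not given $f$. If for every loss sequence $\APC_i$ is constant on a nondegenerate interval of values of $f_i$, then the worst-case regret is at least $T/4$ at every value of $f_i$.
\end{proposition}

So balance can only be approximate. Monotonicity, in contrast, can be made exact. We use the Markov brothers' inequality \cite{borwein}: a polynomial $p$ of degree at most $T$ satisfies
\begin{equation}\label{eq:markov}
\max_{[a,b]}|p'|\le\frac{2T^2}{b-a}\max_{[a,b]}|p|.
\end{equation}
A uniformly small error in $\APC_i$ therefore has a small derivative. We outweigh it by occasionally running one of two simple algorithms. The algorithm $\Tilt^-$ pulls uniformly random arms, except that in round 2 it repeats its first arm if that pull gave no feedback. The algorithm $\Tilt^+$ instead repeats the first arm if that pull did give feedback.

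\begin{lemma}\label{lem:tilt}
On $[0,1]^K$, $\Tilt^-$ has $\partial_i\APC_i\le-\frac1{2K}$ and $\partial_i\FOC_i\ge\frac1K$, and $\Tilt^+$ has $\partial_i\APC_i\ge\frac1{2K}$.
\end{lemma}

Appendix~\ref{app:model} contains the proofs for this section.

\section{Transformations that Prescribe the Feedback Rates}\label{sec:bb}

This section reduces unknown rates to known ones. A \emph{known-rate algorithm} $\ALG(c)$ is given $c\in[1,\infty)^K$ and is designed for the rates $1/c_j$. We always write $C=\sum_jc_j$.

\xhdr{High-level approach.}
To lower an arm's rate from $f_j$ to a target $a_j$, one would like to keep each observation with probability $a_j/f_j$. A queue has the same effect without knowing $f_j$. The \emph{filter} with target $a_j$ holds tokens, initially none. At each pull of arm $j$ it first gains a token with probability $a_j$. If the pull gives feedback and a token is present, the filter spends one token and \emph{releases} the loss. Otherwise it reports no feedback.

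\begin{lemma}\label{lem:filter}
Give each arm $j$ a filter with target $a_j\in(0,f_j/4]$ and pass $n_j$ warm-up pulls through it. Then run any algorithm that sees only the subsequent filter outputs. This run can be coupled with a run on the same losses at rates $(a_j)_j$, so that the two pull the same arms except with probability at most $\sum_je^{-f_jn_j/4}$.
\end{lemma}

Our first known-rate algorithm is a weighted form of Tsallis-INF \cite{audibert,zimmert}. The algorithm $\Ts(c)$ draws $i_t$ from the distribution $x_t$ that minimizes
\[
\Big\langle x,\sum_{s<t}\widehat\ell_s\Big\rangle-2\sum_i\sqrt{Tc_ix_i},
\qquad\text{where}\quad
\widehat\ell_{i,s}=\frac{c_i\ell_{i,s}X_{i,s}\ind[i_s=i]}{x_{i,s}}.
\]

\begin{lemma}\label{lem:tsallis}
At rates $1/c_j$, the regret of $\Ts(c)$ over at most $T$ rounds is at most $3\sqrt{TC}$.
\end{lemma}

\subsection{$\Floor$: Transformation for balanced or positive $\APC$}\label{sec:floor}

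Given $\fst\in(0,1]$, the transformation $\Floor(\ALG,\fst)$ gives every arm a filter with target $\fst/8$. It warms up the filters by cycling through the arms $\lceil N/\fst\rceil$ times. It then runs $\ALG(c)$ on the filter outputs, with $c_j=8/\fst$. The variant $\Floor^+$ tosses one coin at the start: it runs $\Tilt^+$ with probability $1/T$ and $\Floor$ otherwise.

\begin{theorem}[Regret of $\Floor$]\label{thm:floor-regret}
For $f\in[\fst,1]^K$, both $\Floor(\Ts,\fst)$ and $\Floor^+(\Ts,\fst)$ have regret $O\big(\sqrt{KT/\fst}+K\ln(T)/\fst\big)$.
\end{theorem}

\begin{theorem}[Monotonicity of $\Floor$]\label{thm:floor-mono}
Fix any $\ALG$ and any losses, and let $f$ range over $[\fst,1]^K$. Under $\Floor$, $\APC_i$ varies by at most $2T^{-8}$. Under $\Floor^+$, $\APC_i$ is strictly increasing in $f_i$. Under both, $\FOC_i$ is strictly increasing in $f_i$.
\end{theorem}

\subsection{$\Calib$: Transformation for optimal regret}

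The second transformation needs no lower bound on the rates. Like 3-Phase EXP3, it begins by timing a fixed number of observations of each arm. It then uses the filters to turn its estimates into the actual rates.

\begin{algorithm}[ht]
\caption{$\Calib(\ALG)$, stopped after round $T$}
\DontPrintSemicolon
\For{$j=1,\dots,K$}{
Pull arm $j$ until it has given feedback $N$ times. Let $Q_j$ be the number of pulls.\;
Set $c_j=8Q_j/N$ and give arm $j$ a filter with target $1/c_j$.\;
Warm up the filter with $Q_j$ further pulls of arm $j$.\;}
Let $\tau=2\sum_jQ_j=NC/4$. From round $\tau+1$ on, run $\ALG(c)$ on the filter outputs.\;
\end{algorithm}

The \emph{ideal run} of $\Calib(\ALG)$ is the same process, except that after round $\tau$ each pull of arm $j$ releases its loss independently with probability exactly $1/c_j$.

\begin{lemma}\label{lem:ideal}
Let $f\in(0,1]^K$. Then $\E C=8H$, and the real and ideal runs can be coupled to pull the same arms except with probability at most $2T^{-9}$.
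\end{lemma}

\begin{theorem}[Regret of $\Calib$]\label{thm:cal}
$\Calib(\Ts)$ has regret at most $3\sqrt{8TH}+2NH+1$.
\end{theorem}

For $T\ge H\ln^2T$ this is optimal at every rate vector, by Proposition~\ref{prop:minimax}. The proofs for this section are in Appendix~\ref{app:bb}.

\section{Negative $\APC$ and Positive $\FOC$ for Adversarial Losses}\label{sec:main}

We first construct a monotone algorithm for known rates. We then show that calibration preserves its monotonicity, up to an error that $\Tilt^-$ removes.

\subsection{$\Nested$: A monotone algorithm for known rates}

\xhdr{High-level approach.}
The algorithm has levels $k=0,1,\dots$, and higher levels compare the arms more finely. Each level has $K$ learners, of which the $j$th gives arm $j$ a head start. In each round one learner is drawn to act. The learner favoring $j$ is drawn with probability proportional to $c_j$, which cancels the rate $1/c_j$ at which arm $j$ gives feedback. Each level learns only from rounds given to coarser levels.

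\xhdr{Levels.}
For $k\ge0$ let $t_k=4^{-k}T$ and $h_k=t_k/N$. Level $0$ is always \emph{live}, and a level $k\ge1$ is live if $h_k\ge C$. For live $k\ge1$ we have $2\le K\le h_k\le T$, and we set
\[
G_k=\sqrt{Th_k\ln h_k}+t_k .
\]
For $u\in[0,1/C]$, let $k(u)$ be the largest $k\ge1$ with $1/h_k\le u$, or $0$ if there is none. This level is live.

\xhdr{Learners.}
For $G>0$ and $L\in\mathbb R^K$, let $\sigma_G(L)$ be the distribution $x$ on $[K]$ that minimizes
\[
\langle x,L\rangle+\frac1\eta\sum_i\Big(x_i+\frac1K\Big)\ln\Big(x_i+\frac1K\Big),
\qquad \eta=\frac{\ln(K+1)}{G}.
\]
This rule behaves like exponential weights, but it gives probability zero to every arm that trails another by $G$ or more. The learners of level $k$ are the rows of a stochastic matrix $A^k_t$, defined in Algorithm~\ref{alg:nested}. There $e_j$ is the $j$th unit vector.

\begin{algorithm}[ht]
\caption{$\Nested(c)$}\label{alg:nested}
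\DontPrintSemicolon
Set $L^k_1=0\in\mathbb R^K$ for every live level $k$.\;
\For{$t=1,\dots,T$}{
Let $A^0_t$ be the identity matrix. For live $k\ge1$ and $j\in[K]$, let $A^k_t(j,\cdot)=\sigma_{G_k}(L^k_t-30G_ke_j)$.\;
Independently draw $J_t$ with $\Pr[J_t=j]=c_j/C$, and $U_t$ uniform on $[0,1/C]$.\;
Pull $i_t\sim A_t^{k(U_t)}(J_t,\cdot)$.\;
\For{$j\in[K]$}{
Let $d_{j,t}$ be the largest live level $d$ such that every $m\in\{1,\dots,d\}$ satisfies
\[\text{(a) } A^{m-1}_t(j,j)=1\qquad\text{and}\qquad\text{(b) } |L^m_{j,t}-L^{m-1}_{j,t}|\le12G_m.\]\;
For every live $k$, set $\widehat\ell^k_{j,t}=Y^{\min(k,d_{j,t})}_{j,t}$ as in \eqref{eq:Y}, and $L^k_{j,t+1}=L^k_{j,t}+\widehat\ell^k_{j,t}$.\;}}
\end{algorithm}

\xhdr{Estimates.}
The algorithm uses $Y^0_{j,t}=0$ and, for live $m\ge1$,
\begin{equation}\label{eq:Y}
Y^m_{j,t}=h_m\,\ell_{j,t}\,\xi^m_{j,t}\,\ind[t>t_m],
\qquad
\xi^m_{j,t}=\ind[J_t=j,\ U_t<1/h_m,\ X_{j,t}=1].
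\end{equation}
It needs $Y^m_{j,t}$ only for $m\le d_{j,t}$, and these values are observable. Indeed, if $J_t=j$ and $U_t<1/h_m$, then $k(U_t)<m$, so condition (a) forces $i_t=j$. The factor $\ind[t>t_m]$ leaves an initial stretch of rounds unused, which will later hold the calibration.

\begin{theorem}[Regret of $\Nested$]\label{thm:nested-regret}
At rates $1/c_j$, $\Nested(c)$ has regret $O(\sqrt{TC\ln C})$.
\end{theorem}

\begin{proof}[Proof sketch]
An arm that any learner of level $k$ might pull is pulled with certainty by its own learners at all coarser levels. It is therefore observed at rate $1/h_k$, which suffices for regret $O(G_k)$. Level $k$ acts in an $O(C/h_k)$ fraction of the rounds, and the finest level dominates the resulting sum.
\end{proof}

Monotonicity holds in every single round. Let $p_{i,t}(c)$ be the probability that $\Nested(c)$ pulls arm $i$ in round $t$, at rates $1/c_j$.

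\begin{theorem}[Monotonicity of $\Nested$]\label{thm:nested-mono}
For all losses and all $i$ and $t$, $p_{i,t}(c)$ is nondecreasing in $c_i$, and $p_{i,t}(c)/c_i$ is nonincreasing in $c_i$.
\end{theorem}

\begin{proof}[Proof sketch]
The law of $A^k_t$ does not depend on $c$ as long as level $k$ is live. Raising $c_i$ moves probability from the finest learners to learners that favor $i$ and are at least as coarse. These pull $i$ at least as often. On the other hand, no learner's probability grows by a larger factor than $c_i$ does.
\end{proof}

\subsection{Exact monotonicity with unknown rates}

In rounds $t\le NC$, the estimates of $\Nested(c)$ stay at zero and it pulls arm $j$ with probability $c_j/C$. Calibration ends at round $\tau=NC/4$ and pulls the arms in exactly these proportions. We may thus start $\Nested(c)$ at round $\tau+1$ of its own clock, with zero estimates. This is what we mean by $\Calib(\Nested)$.

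The algorithm $\Mono$ tosses one coin at the start. It runs $\Tilt^-$ with probability $1/T$ and $\Calib(\Nested)$ otherwise. Its only inputs are $K$ and $T$.

\begin{theorem}[Main theorem]\label{thm:main}
For every loss sequence in $[0,1]^{K\times T}$ and every $f\in[0,1]^K$, $\Mono$ satisfies
\[
R(T)=O\big(\sqrt{TH\ln H}\big).
\]
Moreover, for every arm $i$ and every $\tilde f_i\in(f_i,1]$,
\[
\APC_i(\tilde f_i,f_{-i})<\APC_i(f)\qquad\text{and}\qquad\FOC_i(\tilde f_i,f_{-i})>\FOC_i(f).
\]
\end{theorem}

For fixed rates the regret is $O(\sqrt T)$. Hence for bounded losses the theorem also improves on the $O(\sqrt{TH\ln T})$ bound that Dai et al.\ prove in the stochastic case. The inequalities may be strict by only a small margin; their content is that no change of a rate ever moves a count in the wrong direction. Full proofs for this section are in Appendix~\ref{app:main}.

\section{The Regret Price of Monotonicity}\label{sec:lower}

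For a given algorithm, let $R^*(f)$ be its worst-case regret at rates $f\in(0,1]^K$ over instances with independent Bernoulli losses of fixed means. This is at most its worst-case adversarial regret. The bounds below hold even if the algorithm is given $f$. We start with the unconstrained benchmark, which follows from the standard argument.

\begin{proposition}\label{prop:minimax}
Every algorithm has $R^*(f)\ge\frac1{16}\min\{T,\sqrt{TH}\}$ at every $f$.
\end{proposition}

\subsection{Negative $\APC$ costs a logarithm}

If arm $i$ is best and has rate $1$, a good algorithm rarely pulls any other arm. Negative monotonicity requires the same when arm $i$ is slow. The algorithm must then be very confident before it abandons a slow arm, and gaining that confidence takes time.

\begin{theorem}\label{thm:neg}
Suppose that $\APC_i(f)\ge\APC_i(1,f_{-i})$ on all Bernoulli instances. If $R^*(f)\le T/8$, then
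\[
R^*(f)^2\ge\frac{T}{64f_i}\ln\frac{R^*(f)}{2R^*(1,f_{-i})}.
\]
\end{theorem}

\begin{corollary}\label{cor:neg}
Let $H\ge\max\{2K,2^{40}\}$, $T\ge H\ln H$ and $f=(\frac1{H-K+1},1,\dots,1)$. Every algorithm that is negative monotonic in $\APC$ and has $R^*(1,\dots,1)\le H^{1/4}\sqrt T$ satisfies
\[
R^*(f)\ge\tfrac1{32}\sqrt{TH\ln H}.
\]
\end{corollary}

Fix $K$, and suppose that a negative monotonic algorithm guarantees regret $g(H)\sqrt T$ at every $f$ for all large $T$. The corollary gives $g(H)\ge\frac1{32}\sqrt{H\ln H}$ for all large $H$. In this sense Theorem~\ref{thm:main} is optimal. In particular, no such algorithm can guarantee $O(\sqrt{TH\ln K})$.

\subsection{Balanced or positive $\APC$ costs a polynomial factor}

\begin{theorem}\label{thm:pos}
Let $f\in[\fst,1]^K$. Suppose that $\APC_i(f)\ge\APC_i(\fst,f_{-i})-\frac14$ for all $i$ and all Bernoulli instances. If $r=\max_iR^*(\fst,f_{-i})$ is at most $T/16$, then
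\[
R^*(f)\cdot r\ge\frac{KT}{512\fst}.
\]
\end{theorem}

The hypothesis covers positive monotonicity as well as balance up to $1/T$. The worst-case regret of such algorithms over $[\fst,1]^K$ is therefore $\Omega(\min\{T,\sqrt{KT/\fst}\})$, which matches Theorem~\ref{thm:floor-regret} for $T\ge(K/\fst)\ln^2T$. Now take $f=(1,\dots,1)$. A guarantee of $\widetilde O(\sqrt{TH})$ would bound the left side by $\widetilde O\big(T\sqrt{K(K+1/\fst)}\big)$. This falls short of the right side by a polynomial factor as $\fst\to0$. The proofs for this section are in Appendix~\ref{app:lower}.

\section{Discussion}

A platform can ensure that raising a feedback rate never increases exposure, even when losses change arbitrarily over time and the rates are unknown. In terms of $H$, this guarantee costs a factor of order $\sqrt{\ln H}$ in regret. Making exposure insensitive to the rate costs much more, because every arm must then be explored as though it had the lowest admissible rate.

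Our optimality statement for $\Mono$ concerns bounds expressed through $H$, and the hard instances have one very slow arm. We do not claim optimality at each rate vector. For example, when all rates equal $1$ our bound exceeds the unconstrained optimum by $\sqrt{\ln K}$. Whether that factor can be removed is open, as are extensions to unknown horizons and adaptive adversaries.

\begin{thebibliography}{99}\small
\bibitem{audibert} J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. COLT, 2009.
\bibitem{auer} P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM J. Comput.}, 2002.
\bibitem{babaioff} M. Babaioff, Y. Sharma and A. Slivkins. Characterizing truthful multi-armed bandit mechanisms. EC, 2009. arXiv:0812.2291.
\bibitem{borwein} P. Borwein and T. Erd\'elyi. \emph{Polynomials and Polynomial Inequalities}, Section 5.1. Springer, 1995.
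\bibitem{buchbinder} N. Buchbinder, S. Chen, J. Naor and O. Shamir. Unified algorithms for online learning and competitive analysis. COLT, 2012.
\bibitem{burke} P. J. Burke. The output of a queuing system. \emph{Operations Research}, 1956.
\bibitem{dai} J. Dai, B. Flanigan, N. Haghtalab, M. Jagadeesan and C. Podimata. Can probabilistic feedback drive user impacts in online platforms? AISTATS, 2024. arXiv:2401.05304.
\bibitem{esposito} E. Esposito, F. Fusco, D. van der Hoeven and N. Cesa-Bianchi. Learning on the edge: Online learning with stochastic feedback graphs. NeurIPS, 2022. arXiv:2210.04229.
\bibitem{evendar} E. Even-Dar, M. Kearns, Y. Mansour and J. Wortman. Regret to the best vs.\ regret to the average. \emph{Machine Learning}, 2008.
\bibitem{aae} E. Even-Dar, S. Mannor and Y. Mansour. PAC bounds for multi-armed bandit and Markov decision processes. COLT, 2002.
\bibitem{freedman} D. A. Freedman. On tail probabilities for martingales. \emph{Ann. Probab.}, 1975.
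\bibitem{garivier} A. Garivier, P. M\'enard and G. Stoltz. Explore first, exploit next: The true shape of regret in bandit problems. \emph{Math. Oper. Res.}, 2019.
\bibitem{giles} M. B. Giles. Multilevel Monte Carlo path simulation. \emph{Operations Research}, 2008.
\bibitem{guinet} G. Guinet, S. Amin and P. Jaillet. Effective dimension in bandit problems under censorship. NeurIPS, 2022. arXiv:2302.06916.
\bibitem{hsu} J. Hsu and P. J. Burke. Behavior of tandem buffers with geometric input and Markovian output. \emph{IEEE Trans. Commun.}, 1976.
\bibitem{lattimore} T. Lattimore. The Pareto regret frontier for bandits. NeurIPS, 2015. arXiv:1511.00048.
\bibitem{monoftrl} Optimal ex-post monotone allocation in adversarial multi-armed bandits. Preprint, arXiv:2612.32604, 2026.
\bibitem{zimmert} J. Zimmert and Y. Seldin. Tsallis-INF: An optimal algorithm for stochastic and adversarial bandits. \emph{JMLR}, 2021.
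\end{thebibliography}

\appendix

\section{Supplemental Materials for Section~\ref{sec:model}}\label{app:model}

\begin{proof}[Proof of Lemma~\ref{lem:poly}]
The probability of a sequence $(i_t,x_t)_{t\le T}$ of arms and feedback indicators is a factor that does not depend on $f$, times $\prod_tf_{i_t}^{x_t}(1-f_{i_t})^{1-x_t}$. The count $\APC_i$ is a linear combination of these probabilities.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:balance}]
By Lemma~\ref{lem:poly}, $\APC_i$ is constant on all of $[0,1]$. At $f_i=0$ it cannot depend on the losses of arm $i$, so it never does. Give all other arms loss $1/2$ in every round. If arm $i$ always has loss $0$, the regret is $(T-\APC_i)/2$. If it always has loss $1$, the regret is $\APC_i/2$. One of these is at least $T/4$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tilt}]
For $\Tilt^-$ we have
\[
\APC_i=\frac{T-1}K+\frac{1-f_i}K+\frac1{K^2}\sum_jf_j .
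\]
Thus $\partial_i\APC_i=-(K-1)/K^2\in[-\frac1K,-\frac1{2K}]$, and $\partial_i\FOC_i=\APC_i+f_i\partial_i\APC_i\ge(T-2)/K$. The formula for $\Tilt^+$ is the same with every $f_j$ replaced by $1-f_j$.
\end{proof}

\section{Supplemental Materials for Section~\ref{sec:bb}}\label{app:bb}

In this appendix we draw an infinite sequence of feedback indicators for each arm in advance, and use its $m$th entry at the arm's $m$th pull. This does not change the law of a run. It also defines every $Q_j$ when $f_j>0$, even if the horizon ends during calibration.

\subsection{The filter: Proof of Lemma~\ref{lem:filter}}

Fix an arm and drop its index. At the $m$th pull through the filter, let $B_m\sim\Bern(a)$ be the token arrival, $X_m\sim\Bern(f)$ the feedback indicator and $D_m$ the release indicator. The number of tokens after this pull is $Z_m$, where
\[
D_m=X_m\ind[Z_{m-1}+B_m\ge1],\qquad Z_m=(Z_{m-1}+B_m-X_m)_+ .
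\]

\paragraph{Step 1: A stationary filter has independent outputs.}
This step is Burke's theorem, which we verify directly. Let $\rho=\frac{a(1-f)}{f(1-a)}\le\frac14$ and $\pi(z)=(1-\rho)\rho^z$ for $z\ge0$. Then $a(1-f)\pi(z)=f(1-a)\pi(z+1)$. If $Z_{m-1}\sim\pi$, then
\begin{align*}
\Pr[D_m=1,Z_m=z]&=fa\,\pi(z)+f(1-a)\pi(z+1)=a\pi(z) &&(z\ge0),\\
\Pr[D_m=0,Z_m=z]&=(1-f)(1-a)\pi(z)+(1-f)a\,\pi(z-1)=(1-a)\pi(z)&&(z\ge1),\\
\Pr[D_m=0,Z_m=0]&=(1-a)\pi(0).
\end{align*}
So $(D_m,Z_m)$ has law $\Bern(a)\otimes\pi$. By induction, if $Z_0\sim\pi$ then $(D_1,\dots,D_m,Z_m)$ has law $\Bern(a)^{\otimes m}\otimes\pi$.

\paragraph{Step 2: An empty filter meets a stationary one.}
Drive $Z_0=0$ and an independent $Z_0^*\sim\pi$ with the same $B_m$ and $X_m$. Then $0\le Z_m\le Z_m^*$ for all $m$, and the two agree forever once they meet. If $Z_n\ne Z_n^*$, then $Z^*$ has never been zero, so $Z_0^*+\sum_{m\le n}(B_m-X_m)\ge1$. We have $\E2^{Z_0^*}=\frac{1-\rho}{1-2\rho}\le\frac32$. Hence this event has probability at most
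\[
\tfrac12\cdot\tfrac32\big((1+a)(1-f/2)\big)^n\le e^{-fn/4}.
\]

Outside the union of these events over the arms, all outputs after the warm-up equal those of the stationary filters. Those outputs are independent $\Bern(a_j)$ variables. An algorithm that reads them in order therefore faces exactly the rates $a_j$. \qed

\subsection{Regret of $\Ts$: Proof of Lemma~\ref{lem:tsallis}}

We recall a standard inequality, which we use again in Appendix~\ref{app:main}. Let $\Psi$ be convex on the simplex, with Bregman divergence $B_\Psi$, and let $\Phi(L)=\min_x\{\langle x,L\rangle+\Psi(x)\}$. Suppose that $\Psi$ is differentiable at the minimizer $x$. First-order optimality gives $\langle x',L\rangle+\Psi(x')\ge\Phi(L)+B_\Psi(x',x)$ for every $x'$ in the simplex. Therefore
\begin{equation}\label{eq:ftrl}
\langle x,v\rangle\le\Phi(L+v)-\Phi(L)+\max_{x'}\{\langle x-x',v\rangle-B_\Psi(x',x)\}.
\end{equation}

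Take $\Psi(x)=-2\sum_iw_i\sqrt{x_i}$ with $w_i=\sqrt{Tc_i}$. Its minimizers have positive coordinates. Put $s_i=\sqrt{x_i}-\sqrt{x_i'}$. Then $B_\Psi(x',x)=\sum_iw_is_i^2/\sqrt{x_i}$ and $x_i-x_i'\le2\sqrt{x_i}s_i$. For $v\ge0$, maximizing over each $s_i$ bounds the last term of \eqref{eq:ftrl} by $\sum_ix_i^{3/2}v_i^2/w_i$.

Given the past, $\widehat\ell_{i,t}$ has mean $\ell_{i,t}$ and second moment at most $c_i/x_{i,t}$. The last term thus has conditional mean at most $\sum_i\sqrt{x_{i,t}c_i/T}\le\sqrt{C/T}$, by Cauchy--Schwarz. Likewise $-2\sqrt{TC}\le\Psi\le0$. Summing \eqref{eq:ftrl} over the rounds bounds the regret against any arm by $2\sqrt{TC}+T\sqrt{C/T}$. \qed

\subsection{Analysis of $\Floor$: Proofs of Theorems~\ref{thm:floor-regret} and \ref{thm:floor-mono}}

Let $f\in[\fst/2,1]^K$. By Lemma~\ref{lem:filter}, after the warm-up the run agrees with a run at rates $\fst/8$, except with probability $Ke^{-N/8}\le T^{-9}$. By Lemma~\ref{lem:tsallis}, the regret with $\ALG=\Ts$ is at most $K\lceil N/\fst\rceil+3\sqrt{8KT/\fst}+1$. Mixing in $\Tilt^+$ changes the regret by at most $2$. This proves Theorem~\ref{thm:floor-regret}.

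Neither the warm-up nor the run at rates $\fst/8$ depends on $f$. So for any $\ALG$, $\APC_i$ is within $T^{-8}$ of a constant on $[\fst/2,1]^K$. The interval $[\fst/2,1]$ has length at least $1/2$, so Lemma~\ref{lem:poly} and \eqref{eq:markov} give $|\partial_i\APC_i|\le4T^{-6}$. The warm-up ensures $\APC_i\ge1$, and hence $\partial_i\FOC_i\ge1-4T^{-6}>0$.

For $\Floor^+$, Lemma~\ref{lem:tilt} gives $\partial_i\APC_i\ge\frac1{2KT}-4T^{-6}>0$. Then $\FOC_i=f_i\APC_i$ is strictly increasing as well. \qed

\subsection{Analysis of $\Calib$: Proofs of Lemma~\ref{lem:ideal} and Theorem~\ref{thm:cal}}

The $Q_j$ are independent, and $Q_j$ is a sum of $N$ geometric variables of mean $1/f_j$. So $\E C=8H$. Let $S$ be binomial with $\lfloor N/(2f_j)\rfloor$ trials and success probability $f_j$. Then
\[
\Pr[Q_j<N/(2f_j)]\le\Pr[S\ge N]\le2^{-N}\E2^S\le(\sqrt e/2)^N\le e^{-N/8}.
\]
If $Q_j\ge N/(2f_j)$, then $1/c_j\le f_j/4$ and $e^{-f_jQ_j/4}\le e^{-N/8}$. The indicators that pass through the filters are independent of $Q$, so Lemma~\ref{lem:filter} applies conditionally on $Q$. The total failure probability is at most $2Ke^{-N/8}\le2T^{-9}$. This proves Lemma~\ref{lem:ideal}.

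By Lemma~\ref{lem:tsallis} and Jensen's inequality, the ideal run of $\Calib(\Ts)$ has regret at most $\E\tau+3\E\sqrt{TC}\le2NH+3\sqrt{8TH}$. The real run adds at most $2T^{-8}$. \qed

\section{Supplemental Materials for Section~\ref{sec:main}}\label{app:main}

Until Appendix~\ref{app:unknown} the rates are $1/c_j$. We write $\E_t$ for expectation given all randomness before round $t$. Note that $L^k_t$, $A^k_t$ and $d_{j,t}$ are determined by that randomness.

\subsection{Lemmas for the analysis of $\Nested$}

\begin{lemma}[Properties of $\sigma_G$]\label{lem:sigma}
Let $G>0$ and $\eta=\ln(K+1)/G$.
\begin{enumerate}
\item[(i)] If $L_i\ge L_l+G$ for some $l$, then $\sigma_G(L)_i=0$.
\item[(ii)] Lowering $L_j$ does not decrease $\sigma_G(L)_j$ and does not increase any other coordinate.
\item[(iii)] Let $b\ge0$, let $v_1,\dots,v_T$ be nonnegative vectors, and let $x_t=\sigma_G(\sum_{s<t}v_s-be_j)$. For every arm $i^*$,
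\[
\sum_t\langle x_t,v_t\rangle-\sum_tv_{i^*,t}\le b+2G+\frac\eta2\sum_t\sum_{i:x_{i,t}>0}\Big(x_{i,t}+\frac1K\Big)v_{i,t}^2 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The optimality conditions give $\sigma_G(L)_i=(e^{\eta(\lambda-L_i)}-1/K)_+$, where $\lambda$ is the unique number for which these sum to one.

For (i), we have $e^{\eta(\lambda-L_l)}\le1+1/K$, and so $e^{\eta(\lambda-L_i)}\le(1+1/K)/(K+1)=1/K$. For (ii), lowering $L_j$ cannot raise $\lambda$. So no other coordinate increases, and hence coordinate $j$ does not decrease.

For (iii), let $\Psi$ be the regularizer that defines $\sigma_G$. Let $x=\sigma_G(L)$ and $y_i=x_i+1/K$. Given $v\ge0$, let $v'$ be its restriction to the support of $x$, and apply \eqref{eq:ftrl} to $v'$. Maximizing separately over each $y_i'=x_i'+1/K>0$ bounds the last term there by
\[
\frac1\eta\sum_iy_i\big(e^{-\eta v_i'}-1+\eta v_i'\big)\le\frac\eta2\sum_{i:x_i>0}y_iv_i^2 .
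\]
We also have $\langle x,v'\rangle=\langle x,v\rangle$ and $\Phi(L+v')\le\Phi(L+v)$. Summing over $t$, the potentials telescope to
\[
\Phi\Big(\sum_tv_t-be_j\Big)-\Phi(-be_j)\le\sum_tv_{i^*,t}+b+\max\Psi-\min\Psi.
\]
Finally, $\sum_iy_i=2$ gives $2\ln(2/K)\le\eta\Psi\le2\ln(1+1/K)$. So $\max\Psi-\min\Psi\le2G$.
\end{proof}

\begin{lemma}[The levels do not depend on the rates]\label{lem:law}
For live $m\ge1$, $\E_t\xi^m_{j,t}=1/h_m$. For fixed losses, $k$ and $t$, the law of $A^k_t$ is the same for all $c$ under which level $k$ is live.
\end{lemma}

\begin{proof}
Since $1/h_m\le1/C$,
\[
\E_t\xi^m_{j,t}=\frac{c_j}C\cdot\frac C{h_m}\cdot\frac1{c_j}=\frac1{h_m}.
\]
Consider the array $(\xi^m_{j,t})_{j\in[K],\,1\le m\le k}$. It is nonzero for at most one $j$, and it is nondecreasing in $m$. Its law is therefore determined by its marginals, which do not involve $c$. The arrays of different rounds are independent.

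The value $\min(k,d_{j,t})$ depends only on $L^0_t,\dots,L^k_t$. By induction on $t$, these vectors are functions of the losses and the earlier arrays, and the functions do not involve $c$. The same then holds for $A^k_t$.
\end{proof}

In particular, every live $m\ge0$ satisfies
\begin{equation}\label{eq:moments}
0\le Y^m_{j,t}\le h_m,\qquad\E_tY^m_{j,t}=\ell_{j,t}\ind[t>t_m],\qquad\E_t(Y^m_{j,t})^2\le h_m.
\end{equation}
For $m=0$ this uses $t_0=T$. For live $k\ge1$, let $W^k_{j,t}=L^k_{j,t}-L^{k-1}_{j,t}$. We say that level $k$ \emph{fails} if $|W^k_{j,t}|>12G_k$ for some $j$ and $t$.

\begin{lemma}[Adjacent levels stay close]\label{lem:close}
Let $k\ge1$ be live. Then $|W^k_{j,t}|\le13G_k$ always holds, and level $k$ fails with probability at most $h_k^{-4}$.
\end{lemma}

\begin{proof}
By the update rule,
\[
W^k_{j,t+1}-W^k_{j,t}=\ind[d_{j,t}\ge k]\,(Y^k_{j,t}-Y^{k-1}_{j,t}).
\]
By condition (b), this increment vanishes unless $|W^k_{j,t}|\le12G_k$. Its absolute value is at most $4h_k\le t_k\le G_k$. This proves the first claim.

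By \eqref{eq:moments}, the increment has conditional mean in $[0,\ind[t\le t_{k-1}]]$. These means sum to at most $4t_k\le4G_k$. The centered increments are bounded by $4h_k+1\le5h_k$. Since both $Y$'s are nonnegative, their conditional variances are at most $h_k+h_{k-1}=5h_k$.

Freedman's inequality \cite{freedman} states the following. If a martingale $M$ starts at zero, has increments bounded by $b$ in absolute value, and has total conditional variance at most $V$, then
\[
\Pr\big[\max_t|M_t|\ge z\big]\le2\exp\Big(-\frac{z^2}{2V+2bz/3}\Big).
\]
Take $z=8G_k$, $b=5h_k$ and $V=5Th_k$. We have $Th_k\le G_k^2/\ln h_k$ and $h_k=t_k/N\le G_k/(80\ln h_k)$. So $2V+2bz/3\le\frac{31}3G_k^2/\ln h_k$, and the probability is at most $2h_k^{-6}$. A union bound over the arms gives $2Kh_k^{-6}\le h_k^{-4}$.
\end{proof}

The next lemma holds on every run, whether or not any level fails.

\begin{lemma}[Nesting]\label{lem:nest}
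For every live $k$, all arms $i,j$ and every $t$:
\begin{enumerate}
\item[(i)] $A^k_t(j,i)\le A^k_t(i,i)$;
\item[(ii)] if $A^k_t(j,i)>0$, then $A^m_t(i,i)=1$ for all $m<k$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) is clear for $k=0$. For $k\ge1$ and $j\ne i$, Lemma~\ref{lem:sigma}(ii) gives $A^k_t(j,i)\le\sigma_{G_k}(L^k_t)_i\le A^k_t(i,i)$.

For (ii), by (i) and induction it suffices to show that $A^k_t(i,i)>0$ implies $A^{k-1}_t(i,i)=1$. This is trivial for $k=1$. Let $k\ge2$ and $l\ne i$. Lemma~\ref{lem:sigma}(i) gives $L^k_{i,t}-L^k_{l,t}<31G_k$. By Lemma~\ref{lem:close} and $G_k\le G_{k-1}/2$,
\[
L^{k-1}_{i,t}-L^{k-1}_{l,t}<57G_k<29G_{k-1}.
\]
So $L^{k-1}_{l,t}>(L^{k-1}_{i,t}-30G_{k-1})+G_{k-1}$. Lemma~\ref{lem:sigma}(i) now gives $A^{k-1}_t(i,l)=0$ for every $l\ne i$.
\end{proof}

\subsection{Regret of $\Nested$: Proof of Theorem~\ref{thm:nested-regret}}

\paragraph{Step 1: The regret of one learner.}
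Fix a live $k\ge1$, an arm $j$ and a comparator $i^*$. Let $x_t=A^k_t(j,\cdot)$. We show that
\begin{equation}\label{eq:row}
\E\sum_t\langle x_t,\ell_t\rangle-\sum_t\ell_{i^*,t}\le38G_k.
\end{equation}
Let $\mu$ be the largest $m\in\{0,\dots,k\}$ such that none of the levels $1,\dots,m$ fails. By Lemma~\ref{lem:close} and $h_k\ge2$,
\[
\E h_\mu\le h_k+\sum_{m=1}^kh_m^{-4}h_{m-1}=h_k+4\sum_{m=1}^kh_m^{-3}\le h_k+1\le2h_k.
\]
Consequently $\E t_\mu=N\E h_\mu\le2t_k\le2G_k$.

Let $m_{i,t}=\min(k,d_{i,t})$, which is determined before round $t$. By \eqref{eq:moments},
\[
\E_t\widehat\ell^k_{i,t}=\ell_{i,t}\ind[t>t_{m_{i,t}}]\le\ell_{i,t},
\qquad
\E_t(\widehat\ell^k_{i,t})^2\le h_{m_{i,t}}.
\]
Suppose that $x_{i,t}>0$. By Lemma~\ref{lem:nest}(ii), arm $i$ satisfies condition (a) for all $m\le k$. It satisfies (b) for all $m\le\mu$. So $m_{i,t}\ge\mu$. We first take conditional expectations and then apply this bound on each run, which gives
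\begin{align*}
\E\sum_t\langle x_t,\ell_t-\widehat\ell^k_t\rangle
&\le\E\sum_t\sum_ix_{i,t}\ind[t\le t_{m_{i,t}}]\le\E t_\mu\le2G_k,\\
\E\sum_t\sum_{i:x_{i,t}>0}\Big(x_{i,t}+\frac1K\Big)(\widehat\ell^k_{i,t})^2
&\le\E\sum_t\sum_{i:x_{i,t}>0}\Big(x_{i,t}+\frac1K\Big)h_{m_{i,t}}\le2T\,\E h_\mu\le4Th_k.
\end{align*}
Apply Lemma~\ref{lem:sigma}(iii) with $v_t=\widehat\ell^k_t$ and $b=30G_k$, and use $\E\widehat\ell^k_{i^*,t}\le\ell_{i^*,t}$. The left side of \eqref{eq:row} is at most
\[
2G_k+32G_k+\frac{2Th_k\ln(K+1)}{G_k}\le38G_k,
\]
because $\ln(K+1)\le2\ln h_k$.

\paragraph{Step 2: Averaging over the learners.}
The pair $(J_t,U_t)$ is independent of the past and has the same law in every round. The regret of $\Nested$ is therefore a fixed convex combination of the regrets of the learners. Level $k$ has weight at most $\Pr[U_t<1/h_{k+1}]\le4C/h_k$. Learners of level $0$ have regret at most $T$, and $h_0=T/N$. Hence
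\[
R(T)\le\min\{T,4NC\}+152\,C\sum_{k\ge1\text{ live}}G_k/h_k .
\]
For every $h\ge2$ we have
\begin{equation}\label{eq:absorb}
\min\{T,Nh\}=O\big(\sqrt{Th\ln h}\big).
\end{equation}
Indeed, if $h\ge\sqrt T$ then $N=O(\ln h)$, and the minimum is at most $\sqrt{TNh}$. If $h<\sqrt T$ then $Nh\le NT^{1/4}\sqrt h=O(\sqrt{Th})$.

By \eqref{eq:absorb}, the first term is $O(\sqrt{TC\ln C})$. Since $t_k=Nh_k\le T$, it also gives $G_k=O(\sqrt{Th_k\ln h_k})$. The values $h_k$ in the sum are at least $C$ and form a geometric sequence of ratio $4$. So $\sum_k\sqrt{\ln (h_k)/h_k}=O(\sqrt{\ln (C)/C})$, and the second term is $O(\sqrt{TC\ln C})$ too. \qed

\subsection{Monotonicity of $\Nested$: Proof of Theorem~\ref{thm:nested-mono}}

Fix $i$ and $t$. Let $c'=c+\delta e_i$ with $\delta>0$, and let $C'=C+\delta$. For $u\in[0,1/C]$ define $\alpha_j(u)=\E A_t^{k(u)}(j,i)$, computed under $c$. By Lemma~\ref{lem:law}, the value under $c'$ is the same whenever $u\le1/C'$. Thus
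\[
p_{i,t}(c)=\sum_jc_j\int_0^{1/C}\alpha_j(u)\,du,
\qquad
p_{i,t}(c')=\sum_jc_j'\int_0^{1/C'}\alpha_j(u)\,du.
\]
We have $c_j'/c_i'\le c_j/c_i$ for all $j$, and $1/C'<1/C$. This gives $p_{i,t}(c')/c_i'\le p_{i,t}(c)/c_i$.

Next, for all $j$ and all $0\le u\le u'\le1/C$ we have $\alpha_j(u')\le\alpha_i(u)$. This follows from Lemma~\ref{lem:nest}(i) if $k(u)=k(u')$, and from Lemma~\ref{lem:nest}(ii) otherwise. Therefore
\begin{align*}
p_{i,t}(c')-p_{i,t}(c)
&=\delta\int_0^{1/C'}\alpha_i(u)\,du-\sum_jc_j\int_{1/C'}^{1/C}\alpha_j(u)\,du\\
&\ge\alpha_i(1/C')\left(\frac\delta{C'}-C\Big(\frac1C-\frac1{C'}\Big)\right)=0.
\end{align*}
This proves the theorem. \qed

\subsection{Analysis of $\Mono$: Proof of Theorem~\ref{thm:main}}\label{app:unknown}

In Steps 1--3 we assume $f\in(0,1]^K$. If some rate is zero, the regret bound is trivial.

Consider a round $t\le NC$ of $\Nested(c)$. Every live level has $t\le t_k$, so all estimates up to and including round $t$ vanish. By Lemma~\ref{lem:sigma}(i), every $A^k_t$ is the identity. Hence
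\begin{equation}\label{eq:idle}
p_{i,t}(c)=c_i/C\qquad\text{for }t\le\min\{T,NC\}.
\end{equation}
Since $\tau=NC/4$, the state of $\Nested(c)$ after round $\tau$ is zero. So, given $Q=(Q_j)_j$, the rounds after $\tau$ of the ideal run of $\Calib(\Nested)$ have the same law as those rounds of a complete run of $\Nested(c)$.

\paragraph{Step 1: Regret.}
Given $Q$, the regret of the ideal run exceeds that of $\Nested(c)$ by at most $\min\{T,\tau\}$. By Theorem~\ref{thm:nested-regret} and \eqref{eq:absorb}, it is $O(\sqrt{TC\ln C})$. The function $\sqrt{h\ln h}$ is concave on $[1,\infty)$, being the geometric mean of two nonnegative concave functions. Since $\E C=8H$, the ideal run has regret $O(\sqrt{TH\ln H})$. Passing to the real run (Lemma~\ref{lem:ideal}) and mixing in $\Tilt^-$ adds $O(1)$.

\paragraph{Step 2: The ideal run is monotone in $Q_i$.}
For a real vector $q\in[N,\infty)^K$, let $\tau(q)=2\sum_jq_j$ and define
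\[
F_i(q)=\begin{cases}
\sum_{t=1}^Tp_{i,t}(8q/N)&\text{if }\tau(q)\le T,\\[2pt]
\min\big\{2q_i,\ (T-2\sum_{j<i}q_j)_+\big\}&\text{if }\tau(q)\ge T.
\end{cases}
\]
When $\tau(q)=T$, both expressions equal $2q_i$; for the first this follows from \eqref{eq:idle}.

Given $Q$, the expected number of pulls of arm $i$ in the ideal run is $F_i(Q)$. If $\tau\ge T$, the second expression counts the calibration pulls that fit in the horizon. If $\tau\le T$, calibration pulls arm $i$ exactly $2Q_i=\tau c_i/C$ times, and this equals $\sum_{t\le\tau}p_{i,t}(c)$ by \eqref{eq:idle}.

In each of the two cases, $F_i(q)$ is nondecreasing in $q_i$ and $F_i(q)/q_i$ is nonincreasing in $q_i$. In the first case this is Theorem~\ref{thm:nested-mono}, and in the second it is immediate. The cases agree on their common boundary, so both properties hold on the whole domain.

\paragraph{Step 3: The ideal run is monotone in $f_i$.}
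Let $\bar F_i(f)=\E F_i(Q)$. Condition on the $Q_j$ with $j\ne i$. They are independent of $Q_i$ and their law does not depend on $f_i$, so we may regard $F_i$ as a function of $q_i$ alone. The variable $Q_i$ is stochastically decreasing in $f_i$. Hence $\bar F_i$ is nonincreasing in $f_i$.

Now let $Q'$ be the number of $\Bern(f_i)$ trials needed for $N+1$ successes. For integers $n\ge N$,
\[
f_i\,n\Pr[Q_i=n]=N\binom nNf_i^{N+1}(1-f_i)^{n-N}=N\Pr[Q'-1=n].
\]
It follows that
\[
f_i\,\E F_i(Q_i)=N\,\E\left[\frac{F_i(Q'-1)}{Q'-1}\right].
\]
The function $F_i(n)/n$ is nonincreasing, and $Q'$ is stochastically decreasing in $f_i$. Hence $f_i\bar F_i$ is nondecreasing in $f_i$.

\paragraph{Step 4: Removing the coupling error.}
The value $F_i(Q)$ depends on $Q$ only through the variables $\min\{Q_j,T\}$. Each of these is determined by the first $T$ feedback indicators of arm $j$. So $\bar F_i$ is a polynomial of degree at most $T$ in each rate.

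Let $\varepsilon_i$ be the arm pull count of $\Calib(\Nested)$ minus $\bar F_i$. By Lemma~\ref{lem:poly}, it is also a polynomial of degree at most $T$ in each rate. By Lemma~\ref{lem:ideal}, $|\varepsilon_i|\le2T^{-8}$. This bound and the conclusions of Step 3 extend to $[0,1]^K$ by continuity. Inequality \eqref{eq:markov} then gives
\[
|\partial_i\varepsilon_i|\le4T^{-6}\qquad\text{and}\qquad|\partial_i(f_i\varepsilon_i)|\le5T^{-6}.
\]
Combine this with Step 3, Lemma~\ref{lem:tilt} and $K\le T$. Everywhere on $[0,1]^K$, $\Mono$ satisfies
\[
\partial_i\APC_i\le4T^{-6}-\frac1{2KT}<0
\qquad\text{and}\qquad
\partial_i\FOC_i\ge\frac1{KT}-5T^{-6}>0.
\]
This completes the proof. \qed

\section{Supplemental Materials for Section~\ref{sec:lower}}\label{app:lower}

Let $\kl$ denote the relative entropy between Bernoulli distributions, and let $0<\Delta\le1/4$. Then
\[
\kl(\tfrac12+\Delta,\tfrac12-\Delta)=2\Delta\ln\frac{1+2\Delta}{1-2\Delta}\le16\Delta^2.
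\]
Let $P$ and $P'$ be Bernoulli instances with the same rates $f$. Suppose that they differ only in the mean of arm $i$, which is $\frac12+\Delta$ under $P$ and $\frac12-\Delta$ under $P'$. The chain rule and the data processing inequality \cite{garivier} show that every $[0,1]$-valued function $S$ of the history satisfies
\begin{equation}\label{eq:kl}
\kl(\E_PS,\E_{P'}S)\le16\Delta^2f_i\APC_i^P(f).
\end{equation}
Here the superscript names the loss distribution.

\begin{lemma}\label{lem:explore}
Suppose that $R^*(f)\le r$, where $0<r\le T/16$, and let $\Delta=4r/T$. Let $P$ give arm $1$ mean $\frac12$ and every other arm mean $\frac12+\Delta$. Then $\APC^P_i(f)\ge1/(32\Delta^2f_i)$ for all $i\ne1$.
\end{lemma}

\begin{proof}
Let $P'$ lower the mean of arm $i$ to $\frac12-\Delta$, and let $S$ be the fraction of rounds in which arm $1$ is pulled. Under either instance a suboptimal pull costs at least $\Delta$. So there are at most $r/\Delta=T/4$ such pulls in expectation. Thus $\E_PS\ge3/4$ and $\E_{P'}S\le1/4$. The left side of \eqref{eq:kl} is then at least $\kl(\frac34,\frac14)=\frac12\ln3\ge\frac12$.
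\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:minimax}]
Label the arms so that arm $1$ has the largest rate. Then $\sum_{i\ne1}1/f_i\ge H/2$. Suppose that $R^*(f)<T/16$, and take any $r\in(R^*(f),T/16]$. By Lemma~\ref{lem:explore},
\[
r\ge\Delta\sum_{i\ne1}\APC^P_i(f)\ge\frac H{64\Delta}=\frac{TH}{256r}.
\]
Letting $r$ decrease to $R^*(f)$ proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:neg}]
Let $r=R^*(f)$ and $r_1=R^*(1,f_{-i})$. Both are positive by Proposition~\ref{prop:minimax}. Set $\Delta=2r/T\le1/4$. Give every arm other than $i$ mean $\frac12$. Give arm $i$ mean $\frac12+\Delta$ under $P$ and mean $\frac12-\Delta$ under $P'$. Let $S$ be the fraction of rounds in which arm $i$ is not pulled, at rates $f$.

The regret under $P$ gives $\APC^P_i(f)\le r/\Delta=T/2$, so $\E_PS\ge1/2$. The hypothesis and the regret under $P'$ at rates $(1,f_{-i})$ give
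\[
\E_{P'}S\le1-\frac{\APC_i^{P'}(1,f_{-i})}T\le\frac{r_1}{\Delta T}=\frac{r_1}{2r}.
\]
Now use \eqref{eq:kl} and the bound $\kl(p,q)\ge p\ln(1/q)-\ln2$:
\[
\frac{32f_ir^2}T=16\Delta^2f_i\cdot\frac T2\ge\frac12\ln\frac{2r}{r_1}-\ln2=\frac12\ln\frac r{2r_1}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:neg}]
If $R^*(f)>T/8$, the claim follows from $T\ge H\ln H$. Otherwise we apply Theorem~\ref{thm:neg} with $i=1$, for which $1/f_1\ge H/2$. Proposition~\ref{prop:minimax} gives $R^*(f)\ge\sqrt{TH}/16$. The ratio inside the logarithm is therefore at least $H^{1/4}/32\ge H^{1/8}$. Hence $R^*(f)^2\ge TH\ln(H)/1024$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pos}]
By Proposition~\ref{prop:minimax}, $r>0$. Take $\Delta$ and $P$ as in Lemma~\ref{lem:explore}. For each $i\ne1$, apply that lemma at the rates $(\fst,f_{-i})$. Together with the hypothesis, this gives
\[
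\APC^P_i(f)\ge\frac1{32\Delta^2\fst}-\frac14\ge\frac1{64\Delta^2\fst},
\]
where the last step uses $\Delta\le1/4$. Therefore
\[
R^*(f)\ge\frac{K-1}{64\Delta\fst}\ge\frac{KT}{512\fst r}.\qedhere
\]
\end{proof}

\end{document}
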